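# Dynamic programming for vector-valued Markov decision processes on Borel spaces with dominated and thin transition laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mifrani, Saint-Pierre and Savy proved that the efficient return functions of a finite-state, finite-horizon Markov decision process with vector rewards satisfy dynamic programming equations. This paper extends their theorem to Borel state spaces and determines which families of transition laws permit the extension. Action sets are compact, rewards are bounded and continuous in the action, and transitions are continuous in the action in total variation. The horizon may be infinite if the reward bounds are summable. The equations are shown to hold for randomized Markov policies when the transition laws are dominated by a single measure. They hold for deterministic Markov policies when the laws also satisfy a thinness condition related to Lyapunov's convexity theorem. Conversely, for an analytic family of laws, each condition is necessary for the corresponding equations to hold in every model built from the family by mixing and by adding discrete states. The paper also corrects the procedure by which all optimal policies are recovered from the equations.

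**Keywords:** Multi-objective Markov decision processes; vector maximization; dynamic programming; Borel state spaces; Lyapunov's convexity theorem.

## 1. Introduction

A Markov decision process describes a system that is steered through a sequence of epochs and earns a reward at each of them. When several objectives compete, as revenue and cost do in the management of an inventory, the reward is a vector in $\mathbb R^m$. A policy $\pi$ then has, from epoch $t$ onward, a return function $u_t^\pi$ that assigns an expected total reward vector to each state. As a rule no return function is greatest, and one looks for the efficient ones, which cannot be improved at any state or in any objective without a loss elsewhere.

Dynamic programming for such problems goes back to Furukawa (1980), White (1982) and Henig (1983, 1985). White's equations propagate a set of efficient vectors for each state. Mifrani (2023) showed that they can produce vectors that no deterministic Markov policy attains. Mifrani, Saint-Pierre and Savy (n.d.), henceforth MSS, removed this defect by propagating whole functions. Let $U_t$ be the set of efficient return functions at epoch $t$. Let $\mathcal T_tX$ be the set of functions obtained by placing one decision rule in front of a member of $X$. Their main theorem (MSS, Theorem 3) states that, for a finite state space and a finite horizon $N$,

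$$U_t=e(\mathcal T_tU_{t+1}),\qquad t<N, \tag{1}$$

$$U_N=\{R_N\}, \tag{2}$$

where $e$ extracts the efficient subset and $R_N$ is the terminal reward.

The closest later work also assumes finitely many states. Mifrani and Noll (2025) give a vector linear program for a fixed initial distribution. Feinstein, Kováčová, Neufeld and Rudloff (2026) obtain a Bellman equation for the set of all return functions of randomized Markov policies in a discounted model, without discarding the inefficient ones. On Borel spaces, Feinberg and Piunovskiy (2019) show that deterministic policies attain every performance vector of an atomless discounted model. Their result concerns one initial distribution, and hence finitely many numbers.

Equations (1) and (2) compare policies at all states at once. On an infinite state space this means infinitely many criteria, and an inefficient function need not lie below an efficient one. MSS exclude this possibility by using the compactness of the policy space under pointwise convergence. That compactness is lost for Borel decision rules on an uncountable space.

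Under the boundedness, compactness and continuity assumptions of Section 2, we prove the following.

1. For randomized Markov policies, the equations hold on any standard Borel state space if the transition laws are dominated.
2. For deterministic Markov policies, they hold if the laws are dominated and thin. This covers countable state spaces, transition kernels of finite rank, and dominated models with an observed atomless noise. The theorem of MSS is the finite case.
3. Both conditions are necessary if the equations are to hold in all models built on a given analytic family of laws, in the sense of Section 4. When a condition fails, there is a counterexample with $N=4$.
4. The claim that backward induction retains every optimal policy (MSS, Corollary 2) is false as stated. For a finite horizon, and under the conditions above, a forward pass through the sets $U_t$ recovers every optimal policy.

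Several tools come from elsewhere. Thinness is due to Kingman and Robertson (1968), who used it to characterize the validity of Lyapunov's theorem for infinitely many measures. Its use with extreme points goes back to Lindenstrauss (1966). Weak-star compactness of continuation values is standard in stochastic games (Nowak & Raghavan, 1992), where Duggan (2012) and He and Sun (2017) use noise in the state to dispense with public randomization. What is added here is their application to pointwise efficiency, together with the converse results.

Section 2 describes the model. Section 3 proves points 1, 2 and 4, and Section 4 proves point 3. Section 5 treats an inventory problem with continuous stock, and Section 6 discusses the scope of the results.

## 2. Model Assumptions and Notation

The state space $S$ is a standard Borel space, $A$ is a compact metric space, and the horizon satisfies $2\le N\le\infty$. Epochs are finite integers. At epoch $t<N$, the actions allowed in state $s$ form a nonempty compact set $A_t(s)\subseteq A$, and the graph of $A_t$ is Borel. The reward $R_t(s,a)\in\mathbb R^m$ and the transition law $p_t(\cdot|s,a)$ are Borel in $(s,a)$. For fixed $s$ both are continuous in $a$, the latter in the total variation norm $\|\cdot\|$. If $N<\infty$, there is a Borel terminal reward $R_N$.

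Write $|\cdot|$ for the maximum norm and $\sigma(x)$ for the sum of the coordinates of a vector $x$. We assume that

$$\rho_t=\sum_{i\ge t}\sup|R_i|<\infty .$$

For $N=\infty$ this includes bounded discounted rewards. These are the *standing assumptions*. Every model of MSS satisfies them.

A decision rule at epoch $t$ is a Borel map $d$ with $d(s)\in A_t(s)$ for all $s$. A policy is a sequence $\pi=(d_t)_{t<N}$ of decision rules, and $u_t^\pi(s)$ is its expected total reward from state $s$ at epoch $t$. For a bounded Borel $v:S\to\mathbb R^m$, put

$$Q_t(s,a,v)=R_t(s,a)+\int v(j)\,p_t(dj|s,a),\qquad (T_t^dv)(s)=Q_t(s,d(s),v).$$

Then $u_t^\pi=T_t^{d_t}u_{t+1}^\pi$. Let $W_t$ be the set of all the functions $u_t^\pi$. Let $\mathcal T_tX$ be the set of all $T_t^dv$ with $v\in X$ and $d$ a decision rule, so that $W_t=\mathcal T_tW_{t+1}$.

Vectors are ordered componentwise, and $u\succeq v$ means that $u(s)\ge v(s)$ for *every* $s$. The maximal elements of a partially ordered set $X$ form its efficient subset $e(X)$, and we put $U_t=e(W_t)$. We call the optimality equations *valid* if these sets satisfy (1). Equation (2) is automatic for $N<\infty$ and is omitted for $N=\infty$.

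A state $s$ is *convex at epoch $t$* if the set $\{(R_t(s,a),p_t(\cdot|s,a)):a\in A_t(s)\}$ is convex. The *randomized version* of a model has as its actions the probability measures on $A_t(s)$, with the weak topology, and its rewards and transitions are obtained by averaging. Its policies are the randomized Markov policies of the original model, and all its states are convex. It inherits the standing assumptions. In particular, norm continuity is preserved, since a partition of unity approximates $a\mapsto p_t(\cdot|s,a)$ uniformly by finite sums $\sum_i f_i(a)p_t(\cdot|s,a_i)$ with continuous $f_i$.

**Definition 1.** Let $\mathcal M$ be a family of probability measures on a standard Borel space $Y$. It is *dominated* by a probability measure $\mu$ if $p\ll\mu$ for all $p\in\mathcal M$.

In that case, $\mathcal M$ is *$l$-thin on* a Borel set $B$, relative to $\mu$, if the following holds. For every Borel $E\subseteq B$ with $\mu(E)>0$ and every bounded Borel $r:Y\to\mathbb R^l$, there is a bounded Borel $h:Y\to\mathbb R$, zero outside $E$ and not $\mu$-almost everywhere zero, such that

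$$\int h\,r\,dp=0\qquad\text{for all }p\in\mathcal M. \tag{3}$$

We call $\mathcal M$ *$l$-thin* if, for some dominating $\mu$, it is $l$-thin on the complement of the set of atoms of $\mu$.

The case $l=1$ corresponds to the notion of Kingman and Robertson. For $t\ge2$, let $\mathcal P_t$ be the family of all laws $p_{t-1}(\cdot|s,a)$. Our positive results use the following hypothesis.

**Assumption 1.** For each epoch $2\le t\le N$, the family $\mathcal P_t$ is dominated by a probability measure $\mu_t$. If $t<N$, it is also $m$-thin, relative to $\mu_t$, on a Borel set $B_t$ (possibly empty) such that every state outside $B_t$ is an atom of $\mu_t$ or is convex at epoch $t$.

We shall make repeated use of a standard selection theorem.

**Lemma 1** (Brown & Purves, 1973, Corollary 1). *Let $G$ be a Borel subset of the product of a standard Borel space and a compact metric space, with nonempty compact sections $G_s$. Let $f:G\to\mathbb R$ be Borel and continuous on each section. Then there is a Borel map $d$ such that $d(s)$ maximizes $f(s,\cdot)$ over $G_s$ for every $s$. In particular, the maximum is a Borel function of $s$.*

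## 3. Theoretical Results

We use the two concepts of optimality introduced by MSS.

**Definition 2.** A policy $\pi$ is *F-optimal* if $u_1^\pi\in U_1$. It is *V-optimal* if $u_1^\pi(s)\in e(\{u(s):u\in W_1\})$ for every $s\in S$.

A V-optimal policy is plainly F-optimal. We begin by listing models to which the results will apply.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) $S$ is finite or countable.*

*(b) The model is the randomized version of a model in which each $\mathcal P_t$ is dominated.*

*(c) Each $\mathcal P_t$ spans a finite-dimensional space of measures.*

*(d) $S=X\times[0,1]$ and $p_{t-1}(dx,d\xi|s,a)=q_t(dx|s,a)\,\kappa_t(d\xi|x)$, where the laws $q_t(\cdot|s,a)$ are dominated by some $\nu_t$, and $\kappa_t$ is a Borel kernel with every $\kappa_t(\cdot|x)$ atomless.*

*Proof.* In (a), let $\mu_t$ charge every state and take $B_t=\emptyset$. In (b), averaging preserves domination and all states are convex, so $B_t=\emptyset$ will do again.

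In (c), choose a basis of the span from $\mathcal P_t$ and let $\mu_t$ be its average. Let $B_t$ be the complement of the atoms of $\mu_t$. If $E\subseteq B_t$ has positive measure, then $L^\infty(E,\mu_t)$ is infinite-dimensional, whereas (3) imposes finitely many linear conditions.

In (d), take $\mu_t(dx,d\xi)=\nu_t(dx)\kappa_t(d\xi|x)$ and $B_t=S$. Let $E$ and $r$ be given. For those $x$ whose section satisfies $\kappa_t(E_x|x)>0$, put

$$F(x,\xi)=\kappa_t(E_x\cap[0,\xi]\,|\,x)\,/\,\kappa_t(E_x|x).$$

For $j=1,\dots,m+1$, let $E^j$ be the Borel set of points of $E$ at which $F$ is defined and $j-1<(m+1)F\le j$. Since $\kappa_t(\cdot|x)$ is atomless, each $E^j_x$ has measure $\kappa_t(E_x|x)/(m+1)$.

The $m+1$ vectors $I_j(x)=\int_{E^j_x}r(x,\xi)\,\kappa_t(d\xi|x)$ of $\mathbb R^m$ are linearly dependent. Lemma 1 gives a Borel unit vector $\theta(x)$ with $\sum_j\theta_j(x)I_j(x)=0$. The function $h=\sum_j\theta_j(x)\mathbf 1_{E^j}$ is not almost everywhere zero, and $\int hr\,\kappa_t(d\xi|x)=0$ for every $x$. This implies (3). □

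**Lemma 2.** *Let $v_t$, $t\ge\tau$, be Borel functions with $|v_t|\le\rho_t$ and $v_t=T_t^{d_t}v_{t+1}$ for $\tau\le t<N$. If $N<\infty$, suppose that $v_N=R_N$. Then $v_t=u_t^\pi$ for all $t\ge\tau$ and every policy $\pi$ that uses $d_\tau,d_{\tau+1},\dots$*

*Proof.* For $N<\infty$, use backward induction. For $N=\infty$, the operators $T_t^d$ do not increase uniform distances. Hence $|v_t-u_t^\pi|\le2\rho_k$ for all $k\ge t$, and $\rho_k\to0$. □

Suppose that Assumption 1 holds. For $t\ge2$, let $L_t$ be the closed ball of radius $\rho_t$ in $L^\infty(\mu_t;\mathbb R^m)$, with the weak-star topology. It is compact, and it is metrizable because $L^1(\mu_t)$ is separable. Let $\overline W_t$ be the closure of the image of $W_t$ in $L_t$.

By domination, $Q_t(s,a,w)$ is well defined for $w\in L_{t+1}$ at every $s$ and $a\in A_t(s)$. Moreover, $|Q_t(s,a',w')-Q_t(s,a,w)|$ is at most

$$|R_t(s,a')-R_t(s,a)|+\rho_{t+1}\|p_t(\cdot|s,a')-p_t(\cdot|s,a)\|+\Big|\int(w'-w)\,dp_t(\cdot|s,a)\Big|.$$

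Consequently,

$$Q_t(s,\cdot,\cdot)\text{ is continuous on the compact metrizable space }A_t(s)\times L_{t+1}. \tag{4}$$

Write $v\simeq_t w$ if $\int v\,dp=\int w\,dp$ for all $p\in\mathcal P_t$. In that case $Q_{t-1}(s,a,v)=Q_{t-1}(s,a,w)$ for all $s$ and $a$. A limit of return functions need not be a return function, but the next lemma shows that it is equivalent to one.

**Lemma 3.** *Under Assumption 1, for every $\tau\ge2$ and $w\in\overline W_\tau$ there is $v\in W_\tau$ with $v\simeq_\tau w$.*

*Proof.* The case $\tau=N$ is trivial. Otherwise choose policies $\pi_n=(d^n_t)$ with $u_\tau^{\pi_n}\to w$. After a diagonal extraction, $u_t^{\pi_n}\to w_t$ in $L_t$ for every $t\ge\tau$, with $w_\tau=w$. Take Borel representatives bounded by $\rho_t$, with $w_N=R_N$ if $N<\infty$. We claim that for each $\tau\le t<N$ there is a decision rule $d_t$ such that

$$T_t^{d_t}w_{t+1}\simeq_t w_t. \tag{5}$$

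Granting this, put $v_t=T_t^{d_t}w_{t+1}$, and $v_N=R_N$ if $N<\infty$. Since $v_{t+1}\simeq_{t+1}w_{t+1}$, we have $v_t=T_t^{d_t}v_{t+1}$. Lemma 2 gives $v_\tau\in W_\tau$, and (5) gives $v_\tau\simeq_\tau w$.

To prove (5), fix $t$. Null sets below are those of $\mu_t$. Let

$$\Gamma(s)=\{Q_t(s,a,w_{t+1}):a\in A_t(s)\},$$

which is a compact subset of $\mathbb R^m$. By Lemma 1, $\varphi_\lambda(s)=\max_{x\in\Gamma(s)}\langle\lambda,x\rangle$ is Borel in $s$. The convex hull $\operatorname{co}\Gamma(s)$ is described by the inequalities $\langle\lambda,x\rangle\le\varphi_\lambda(s)$, $\lambda\in\mathbb Q^m$. An almost everywhere inequality can be tested by integration over Borel sets. It follows that

$$\mathcal K=\{x\in L_t:x(s)\in\operatorname{co}\Gamma(s)\text{ almost everywhere}\}$$

is convex and weak-star compact.

*Step 1: the location of $w_t$.* Put $g_n=T_t^{d^n_t}w_{t+1}$, so that $g_n(s)\in\Gamma(s)$ for all $s$. By (4) and uniform continuity, $g_n(s)-u_t^{\pi_n}(s)\to0$ for each $s$. Bounded convergence gives $g_n\to w_t$ in $L_t$, and so $w_t\in\mathcal K$.

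At an atom $s$ of $\mu_t$ we have $g_n(s)\to w_t(s)$, whence $w_t(s)\in\Gamma(s)$. At a convex state, $\Gamma(s)=\operatorname{co}\Gamma(s)$. Therefore $w_t(s)\in\Gamma(s)$ for almost every $s\notin B_t$.

*Step 2: modification on $B_t$.* The set

$$\mathcal K'=\{x\in\mathcal K:\ x\simeq_t w_t,\ \ x=w_t\text{ almost everywhere outside }B_t\}$$

is convex and compact, and it contains $w_t$. By the Krein–Milman theorem it has an extreme point $x$. Replacing $x$ by $g_1$ on a null set, we may suppose that $x$ is Borel and that $x(s)\in\operatorname{co}\Gamma(s)$ everywhere.

The pairs $(s,r)$ with $x(s)\pm r\in\operatorname{co}\Gamma(s)$ form a Borel set with nonempty, compact, uniformly bounded sections. By Lemma 1, choose a Borel $r(s)$ of largest norm in each section. Let $E=\{s\in B_t:r(s)\ne0\}$.

Suppose that $\mu_t(E)>0$. Thinness gives a function $h$ as in Definition 1, which we scale so that $|h|\le1$. Then $x+hr$ and $x-hr$ are distinct members of $\mathcal K'$, contradicting extremality. Hence $E$ is null. For almost every $s\in B_t$, the vector $x(s)$ is thus an extreme point of $\operatorname{co}\Gamma(s)$, and so belongs to $\Gamma(s)$.

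Together with Step 1, this shows that $x(s)\in\Gamma(s)$ almost everywhere. Use Lemma 1 to choose $d_t(s)$ minimizing $|Q_t(s,a,w_{t+1})-x(s)|$ over $A_t(s)$. Then $T_t^{d_t}w_{t+1}=x$ almost everywhere, which proves (5). □

We now show that every return function lies below an efficient one. Lemma 3 does not give this directly, because efficiency is sensitive to a single state while the weak-star topology ignores null sets. The idea is to improve a return function until the set of continuations capable of matching it can shrink no further. Countably many improvements suffice, by the device used in the classical proof of Brouwer's reduction theorem, and so measurability is preserved.

**Theorem 1.** *Under Assumption 1, for every epoch $t$ and every $u\in W_t$ there is $u^*\in U_t$ with $u^*\succeq u$.*

*Proof.* The case $t=N$ is trivial, so let $t<N$. For $f\in W_t$, define

$$K(f)=\{w\in\overline W_{t+1}:\text{ for every }s\text{ there is }a\in A_t(s)\text{ with }Q_t(s,a,w)\ge f(s)\}.$$

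This set is nonempty, since $f=T_t^dv$ for some $v\in W_{t+1}$. It is closed, by (4) and the compactness of $A_t(s)$. Also, $f'\succeq f$ implies $K(f')\subseteq K(f)$.

Let $O_1,O_2,\dots$ be a countable base for the topology of $\overline W_{t+1}$. Set $f_0=u$ and define $f_n$ recursively. If some $f\in W_t$ satisfies $f\succeq f_{n-1}$ and $K(f)\cap O_n=\emptyset$, let $f_n$ be such an $f$. Otherwise let $f_n=f_{n-1}$. The nonempty compact sets $K(f_n)$ decrease, so they have a common point $w$.

The set

$$G=\{(s,a):a\in A_t(s),\ Q_t(s,a,w)\ge f_n(s)\text{ for all }n\}$$

is Borel. Each section $G_s$ is a decreasing intersection of nonempty compact sets, and is therefore nonempty and compact. By Lemma 1, choose a decision rule $d$ such that $d(s)$ maximizes $\sigma(Q_t(s,a,w))$ over $G_s$. Put $u^*=T_t^dw$. By Lemma 3, $u^*\in W_t$, and by construction $u^*\succeq f_n\succeq u$ for every $n$.

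Let $f\in W_t$ satisfy $f\succeq u^*$. We claim that $w\in K(f)$. If not, some $O_n$ contains $w$ and is disjoint from the closed set $K(f)$. Since $f\succeq f_{n-1}$, the first alternative was taken at step $n$. Hence $K(f_n)\cap O_n=\emptyset$, which contradicts $w\in K(f_n)$.

Thus for each $s$ there is an action $a$ with

$$Q_t(s,a,w)\ge f(s)\ge u^*(s).$$

This action belongs to $G_s$, so $\sigma(Q_t(s,a,w))\le\sigma(u^*(s))$. Both displayed inequalities are therefore equalities. It follows that $f=u^*$, and so $u^*\in U_t$. □

Call a subset $X$ of a partially ordered set $Z$ *cofinal* if each member of $Z$ lies below a member of $X$. In that case

$$e(X)=e(Z). \tag{6}$$

Indeed, a maximal element of $Z$ equals any member of $X$ above it, and so belongs to $e(X)$. Conversely, if $x\in e(X)$ and $z\ge x$, choose $x'\in X$ with $x'\ge z$. Then $x'=x$, and so $z=x$.

**Theorem 2.** *Under Assumption 1, the sets $U_t$ are nonempty and satisfy (1). If $N<\infty$, they are the unique solution of (1) and (2). Every $u\in U_1$ is the return function of a policy $\pi$ with $u_t^\pi\in U_t$ for all $t$.*

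*Proof.* By Theorem 1, each $U_t$ is nonempty and cofinal in $W_t$. The operators $T_t^d$ preserve $\succeq$, so $\mathcal T_tU_{t+1}$ is cofinal in $\mathcal T_tW_{t+1}=W_t$. Now (6) gives (1). For finite $N$, the recursion determines its solution.

Given $v_1=u\in U_1$, equation (1) successively supplies decision rules $d_t$ and functions $v_{t+1}\in U_{t+1}$ with $v_t=T_t^{d_t}v_{t+1}$. Lemma 2 completes the proof. □

The characterization of V-optimal policies in MSS (Theorem 4) extends as well. Write $U_1(s)=\{u(s):u\in U_1\}$ and

$$U_1^V=\{u\in U_1:u(s)\in e(U_1(s))\text{ for all }s\}.$$

**Corollary 1.** *Under Assumption 1, $e(\{u(s):u\in W_1\})=e(U_1(s))$ for every $s$. Hence $\pi$ is V-optimal if and only if $u_1^\pi\in U_1^V$.*

*Proof.* By Theorem 1, $U_1(s)$ is cofinal in $\{u(s):u\in W_1\}$. Apply (6), and recall that V-optimal policies are F-optimal. □

MSS (Proposition 3) assert that *every* F-optimal policy has $u_t^\pi\in U_t$ for all $t$, and deduce that their backward algorithm finds all such policies. Their argument needs $T_t^d$ to preserve strict inequalities, which can fail when some state is not reached.

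**Example 1.** Let $S=\{1,2\}$, $N=3$ and $m=2$. State 1 has one action, and state 2 has actions $a$ and $b$. All transitions lead to state 1. All rewards vanish except $R_2(2,a)=(1,1)$. Each of the four policies has $u_1^\pi=0$, and so each is both F-optimal and V-optimal. The two policies with $d_2(2)=b$ have $u_2^\pi\notin U_2$, and the backward algorithm discards them.

The sets $U_t$ nevertheless suffice to recover every optimal policy.

**Proposition 2.** *Under Assumption 1, let $k<N$. Decision rules $d_1,\dots,d_k$ are the first $k$ rules of an F-optimal policy if and only if*

$$T_1^{d_1}\cdots T_k^{d_k}v\in U_1\quad\text{for some }v\in U_{k+1}. \tag{7}$$

*The same holds for V-optimal policies, with $U_1^V$ in place of $U_1$.*

*Proof.* If (7) holds, continue with a policy whose return function at epoch $k+1$ is $v$. Conversely, let $\pi$ be an F-optimal policy that begins with $d_1,\dots,d_k$. By Theorem 1, choose $v\in U_{k+1}$ with $v\succeq u_{k+1}^\pi$. The function in (7) belongs to $W_1$ and lies above $u_1^\pi$, so it equals $u_1^\pi$. The same argument and Corollary 1 give the second assertion. □

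For finite $N$, one may therefore solve (1) backward and then choose $d_1,d_2,\dots$ forward, subject to (7). Every permitted choice can be completed, and the completed sequences are exactly the optimal policies.

## 4. Necessity of the Hypotheses

An individual model may satisfy (1) for trivial reasons, for instance because its rewards vanish. We therefore ask which families of transition laws guarantee (1) whatever the rewards and actions may be.

Let $Y$ be a Polish space, and let $\mathcal M$ be a nonempty analytic set of probability measures on $Y$, for the weak topology. Any family with a Borel parametrization by a standard Borel space is analytic. Put

$$S=\mathbb N\sqcup(\mathbb N\times Y),\qquad\mathbb N=\{1,2,\dots\}.$$

The *basic laws* on $S$ are the point masses $\delta_k$, $k\in\mathbb N$, and the copies $\delta_i\otimes p$, $i\in\mathbb N$, $p\in\mathcal M$. A model is *built on $\mathcal M$* if it has state space $S$, satisfies the standing assumptions, and has transition laws that are mixtures of basic laws. A mixture means the integral of a measurable family of laws against a probability measure.

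In the two constructions below, the symbols $o,\alpha_k,\beta_k^\pm,\gamma$ name distinct states in $\mathbb N$. We take $N=4$ and $R_4=0$. Unless otherwise specified, a state has a single action, earns nothing and moves to $o$. Thus all return functions vanish at the state-epoch pairs that are not mentioned.

We first treat undominated families. The following lemma rests on the usual perfect set construction for open relations; compare Feng (1993).

**Lemma 4.** *If $\mathcal M$ is not dominated, there are a weakly continuous family $(p_x)_{x\in C}$ in $\mathcal M$, indexed by the Cantor space $C$, and a probability measure $\eta$ on $C$ with the following property. For $\eta$-almost every $x$, the law $p_x$ is not absolutely continuous with respect to $\bar p=\int p_x\,\eta(dx)$.*

*Proof.* The family $\mathcal M$ is not norm separable, since a dense sequence $(p_k)$ would give the dominating measure $\sum_k2^{-k}p_k$. Hence, for some $\varepsilon>0$, it cannot be covered by countably many sets of norm diameter at most $\varepsilon$.

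Write $\mathcal M$ as the image of a Polish space $X$ under a continuous map $x\mapsto p_x$. Call a subset of $X$ *small* if its image has such a cover. The union of all small open sets is small, because $X$ has a countable base. Its complement $X'$ is closed and nonempty, and no nonempty relatively open subset of $X'$ is small. Every such subset therefore contains points $x,x'$ with $\|p_x-p_{x'}\|>\varepsilon$. Total variation distance is weakly lower semicontinuous, so this inequality persists on a product of neighborhoods of $x$ and $x'$.

We can thus choose nonempty relatively open sets $O_\omega\subseteq X'$, indexed by finite binary words, with the following properties:

- the closures of $O_{\omega0}$ and $O_{\omega1}$ lie in $O_\omega$;
- the diameter of $O_\omega$, in a complete metric, is at most $2^{-n}$ when $\omega$ has length $n$;
- $\|p_x-p_{x'}\|>\varepsilon$ on $O_{\omega0}\times O_{\omega1}$.

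Intersecting along infinite words gives a weakly continuous family $(p_x)_{x\in C}$ whose members are more than $\varepsilon$ apart. Let $\eta$ be an atomless probability measure on $C$. Since $L^1(\bar p)$ is separable, only countably many of these laws are absolutely continuous with respect to $\bar p$. □

**Proposition 3.** *If $\mathcal M$ is not dominated, there is a model built on $\mathcal M$, with $N=4$, $m=2$ and at most two actions per state, in which $U_1\not\subseteq\mathcal T_1U_2$. The same is true of its randomized version.*

*Proof.* Take $(p_x)$, $\eta$ and $\bar p$ from Lemma 4. The space $Y$ is uncountable, since otherwise $\mathcal M$ would be dominated. We may therefore identify $C$ with a compact subset of $\{3\}\times Y$. Define the model as follows.

- *Epoch 3.* In states $(1,y)$ and $(2,y)$ the action is $z\in\{0,1\}$. The rewards are $z\cdot(1,-1)$ and $z\cdot(-1,2)$, respectively.
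- *Epoch 2.* For $i=1,2$, state $\alpha_i$ moves according to $\delta_i\otimes\bar p$. A state $x\in C$ moves according to $\frac12(\delta_1\otimes p_x+\delta_2\otimes p_x)$.
- *Epoch 1.* States $\alpha_1$ and $\alpha_2$ stay where they are.

A policy amounts to two Borel functions $z_1,z_2$ on $Y$. They take values in $\{0,1\}$, or in $[0,1]$ in the randomized version. The function $u_1^\pi$ vanishes except for

$$u_1^\pi(\alpha_1)=\Big(\int z_1\,d\bar p\Big)(1,-1),\qquad u_1^\pi(\alpha_2)=\Big(\int z_2\,d\bar p\Big)(-1,2).$$

The zero function is attained, and $u_1^\pi\succeq0$ forces both integrals to vanish. Hence $0\in U_1$.

Let $\pi$ be any policy with $u_1^\pi=0$. The set $Z_0=\{z_1+z_2>0\}$ is $\bar p$-null, so it is $p_x$-null for $\eta$-almost every $x$. By Lemma 4, there are an $x\in C$ and a Borel set $Z$, disjoint from $Z_0$, with $\bar p(Z)=0<p_x(Z)$.

Raise both $z_1$ and $z_2$ from 0 to 1 on $Z$. This leaves $u_2^\pi(\alpha_1)$ and $u_2^\pi(\alpha_2)$ unchanged. At each $x'\in C$ it adds the vector $(0,\frac12p_{x'}(Z))$, which is nonzero for $x'=x$. Thus $u_2^\pi\notin U_2$, and so $0\notin\mathcal T_1U_2$. □

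In that model the recursion loses an efficient function. In the next one it accepts an inefficient function.

**Proposition 4.** *Suppose that $\mathcal M$ is dominated by $\mu$ but is not $l$-thin, relative to $\mu$, on the complement of the atoms of $\mu$. Then there is a model built on $\mathcal M$, with $N=4$ and $m=l+1$, in which $e(\mathcal T_1U_2)\not\subseteq U_1$.*

*Proof.* Let $E$ and $r$ witness the failure of thinness. We may suppose that $|r|\le1$ and that $r=0$ outside $E$. Since $L^1(\mu)$ is separable, $\mathcal M$ has a norm dense sequence $(p_k)_{k\ge1}$. For Borel $z:Y\to\{-1,1\}$, put

$$c_k(z)=\int z\,r\,dp_k\in[-1,1]^l.$$

These vectors have two properties.

(i) *No $z$ makes all the $c_k(z)$ vanish.* Otherwise $h=z\mathbf 1_E$ would satisfy (3), by density.

(ii) *For every $n$, some $z$ makes $c_1(z),\dots,c_n(z)$ vanish.* By Lyapunov's theorem, an atomless finite-dimensional vector measure has convex range (see Lindenstrauss, 1966). Hence some Borel $F\subseteq E$ satisfies $\int_Fr\,dp_k=\frac12\int_Er\,dp_k$ for all $k\le n$. Take $z=1$ on $F$ and $z=-1$ elsewhere.

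For $x\in\mathbb R^l$, put $\iota(x)=(x,-\sigma(x))\in\mathbb R^{l+1}$. Note that $\iota(x)\ge0$ only if $x=0$. Let $\mathbf 1$ be the vector of ones in $\mathbb R^l$, and let $g=(0,\dots,0,-l/2)\in\mathbb R^{l+1}$. Define the model as follows.

- *Epoch 3.* In state $(1,y)$ the action is $z\in\{-1,1\}$, with reward $3\iota(z\,r(y))$. In state $\beta_k^\pm$ the action is $b_k^\pm\in[0,1]^l$, with reward $\pm3\iota(b_k^\pm)$.
- *Epoch 2.* State $\alpha_k$ moves according to $\frac13(\delta_1\otimes p_k+\delta_{\beta_k^+}+\delta_{\beta_k^-})$. In state $\gamma$ the action is $a\in[-2l,1]^l$, the reward is $(-a,\frac12\sigma(a))$, and the transition law is $\sum_k2^{-k}\big(\frac13\delta_1\otimes p_k+\frac23\delta_{\beta_k^+}\big)$.
- *Epoch 1.* Each $\alpha_k$ stays where it is. In state $\gamma$ one may either *stay* at $\gamma$ with no reward, or *stop*, earning $g$ and moving to $o$.

A function $v\in W_2$ vanishes except for

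$$v(\alpha_k)=\iota\big(c_k(z)+b_k^+-b_k^-\big),\qquad v(\gamma)=\big(J-a,\ \tfrac12\sigma(a)-\sigma(J)\big), \tag{8}$$

where $J=\sum_k2^{-k}(c_k(z)+2b_k^+)$. Call $v$ *balanced* if $v(\alpha_k)=0$ for all $k$. In that case $J=\sum_k2^{-k}(b_k^++b_k^-)\ge0$, and (i) gives $\sigma(J)>0$.

*Claim: if $v$ is balanced and $v(\gamma)\ge g$, then some balanced $v'\in W_2$ satisfies $v'\succeq v$ and $v'\ne v$.*

The hypothesis says that $a\le J$ and $\sigma(a)\ge2\sigma(J)-l$. Choose $n$ with $l2^{-n}<\sigma(J)$, and choose $z'$ by (ii). At $\beta_k^+$ use the coordinatewise negative part of $c_k(z')$, and at $\beta_k^-$ use its positive part. These choices are balanced and give $0\le J'\le2^{-n}\mathbf 1$. Hence $\sigma(J')<\sigma(J)$.

Put $a'=a+J'-J$. Then $a'\le J'\le\mathbf 1$, and $\sigma(a')\ge\sigma(J)+\sigma(J')-l\ge-l$. Each coordinate of $a'$ is therefore at least $-l-(l-1)$, so $a'$ is an allowed action. By (8), the first $l$ coordinates of $v(\gamma)$ are unchanged, and the last increases by $\frac12(\sigma(J)-\sigma(J'))>0$. This proves the claim.

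Let $u^\circ$ equal $g$ at $\gamma$ and zero elsewhere. The choices $z\equiv1$ and $b_k^\pm=\frac12(\mathbf 1\mp c_k(z))$ are balanced and give $J=\mathbf 1$. We use them with two values of $a$.

With $a=\mathbf 1$ they give $v(\gamma)=g$. Take the improvement $v'$ supplied by the claim, and stay at epoch 1. The resulting member of $W_1$ lies strictly above $u^\circ$, so $u^\circ\notin U_1$.

With $a=-2l\mathbf 1$ they maximize $\sigma(v(\gamma))=-\frac12\sigma(a)$ over $W_2$. At every other state, all members of $W_2$ have coordinate sum zero. This balanced function therefore belongs to $U_2$. Stopping at epoch 1 shows that $u^\circ\in\mathcal T_1U_2$.

Finally, suppose that $T_1^dv\succeq u^\circ$ with $v\in U_2$. Then $v(\alpha_k)\ge0$ for all $k$, so $v$ is balanced. By the claim, $v(\gamma)\ge g$ is impossible. Hence $d$ stops at $\gamma$, and $T_1^dv=u^\circ$. We conclude that $u^\circ\in e(\mathcal T_1U_2)$. □

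**Theorem 3.** *Let $\mathcal M$ be a nonempty analytic family of probability measures on a Polish space.*

*(a) The optimality equations are valid in the randomized version of every model built on $\mathcal M$ if and only if $\mathcal M$ is dominated.*

*(b) They are valid, with deterministic policies, in every model built on $\mathcal M$, whatever the number of objectives, if and only if $\mathcal M$ is dominated and $l$-thin for every $l\ge1$.*

*Proof.* Necessity follows from Propositions 3 and 4.

For sufficiency, let $\mu$ dominate $\mathcal M$. Then $\mu'=\sum_k2^{-k-1}(\delta_k+\delta_k\otimes\mu)$ dominates all mixtures of basic laws. Part (a) follows from Proposition 1(b) and Theorem 2.

For (b), consider a model with $m$ objectives, and choose $\mu$ to witness $m$-thinness. Let $E$ be a set of positive $\mu'$-measure that contains no atom, and let $r$ be given. The set $E$ meets some $\{i\}\times Y$ in a set of positive measure. Choose $h$ on that copy of $Y$ by thinness, and extend it by zero. Then $hr$ has integral zero under every basic law, and hence under every mixture. Assumption 1 holds with $\mu_t=\mu'$ and with $B_t$ the complement of its atoms. Theorem 2 applies. □

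**Example 2.** Let $\mathcal M$ consist of the normal laws with variance 1 and mean $\theta\in[0,1]$, and let $\mu$ be the standard normal law. If a bounded $h$ has integral zero under all these laws, the entire function $\theta\mapsto\int h(y)e^{\theta y-y^2/2}\,dy$ vanishes identically. By uniqueness of Fourier transforms, $h=0$ almost everywhere. Proposition 4 therefore applies with $l=1$, $E=\mathbb R$ and $r\equiv1$. In some bi-objective model built on these laws, the equations fail for deterministic policies and hold for randomized ones.

## 5. Application to Inventory Control

MSS illustrate their theorem with an inventory of indivisible units. Suppose instead that the product is divisible, so that the stock $s$ ranges over $[0,M]$. In each period the manager either places no order, which we treat as an isolated action, or orders $a\in[0,M-s]$ at cost $K+c(a)$. Let $y$ be the stock after delivery. Demands are independent with a common density $f$, and a demand $D$ leaves the stock $(y-D)^+$.

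The two objectives are expected revenue and the negative of expected ordering and holding costs. We suppose that $c$ is continuous, and that the one-period expected revenue and holding cost are continuous in $y$.

The next stock has a possible atom at zero and a density on $(0,M]$. The transition laws are thus dominated by the normalized sum of $\delta_0$ and Lebesgue measure on $[0,M]$. The laws arising from $y$ and $y'$ differ in norm by at most

$$\int_{\mathbb R}|f(y-j)-f(y'-j)|\,dj,$$

which tends to zero as $y'\to y$. Hence the standing assumptions hold, over a finite horizon or a discounted infinite one. By Proposition 1(b), Theorems 1 and 2 apply to randomized ordering policies.

Now suppose that, before ordering, the manager observes a price index $\xi\in[0,1]$. The index is drawn afresh in each period from an atomless law, independently of the past and of demand. The variable cost becomes a continuous function $c(a,\xi)$, and the state is $(s,\xi)$. Proposition 1(d) then applies to deterministic policies. Any ordering policy can be replaced by an F-optimal one that earns no less and costs no more, in expectation, from every initial stock and price. The F-optimal return functions satisfy (1), and Corollary 1 identifies the V-optimal policies.

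We make no claim about deterministic policies in the model without a price index.

## 6. Conclusions and Discussion

The dynamic programming theorem of MSS does not depend on the finiteness of the state space or, when the reward bounds are summable, on that of the horizon. Under the standing assumptions, dominated transition laws suffice for randomized policies, and dominated thin laws suffice for deterministic ones. Theorem 3 shows that neither condition can be weakened as a condition on the analytic family from which models are built.

The horizon $N=4$ in the counterexamples is the shortest possible. Equation (1) at epoch $N-1$ holds by definition. Given $u\in W_{N-1}$, use Lemma 1 to maximize $\sigma(Q_{N-1}(s,a,R_N))$ over the actions with $Q_{N-1}(s,a,R_N)\ge u(s)$. This gives a member of $U_{N-1}$ above $u$. By (6), equation (1) then holds at epoch $N-2$ as well, with no need for Assumption 1.

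Two limitations should be noted. First, for a fixed number $m\ge2$ of objectives, we have shown that $m$-thinness is sufficient and that $(m-1)$-thinness is necessary. We do not know whether these conditions differ, which is why Theorem 3(b) quantifies over all $m$. Second, the results are structural. On an infinite state space the sets $U_t$ are typically infinite, and solving (1) numerically would require an approximation scheme with its own error analysis.

## References

Brown, L. D., & Purves, R. (1973). Measurable selections of extrema. *The Annals of Statistics*, *1*(5), 902–912.

Duggan, J. (2012). Noisy stochastic games. *Econometrica*, *80*(5), 2017–2045.

Feinberg, E. A., & Piunovskiy, A. B. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM Journal on Control and Optimization*, *57*(1), 163–191.

Feinstein, Z., Kováčová, G., Neufeld, A., & Rudloff, B. (2026). Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. *arXiv:2611.12663*.

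Feng, Q. (1993). Homogeneity for open partitions of pairs of reals. *Transactions of the American Mathematical Society*, *339*(2), 659–684.

Furukawa, N. (1980). Characterization of optimal policies in vector-valued Markovian decision processes. *Mathematics of Operations Research*, *5*(2), 271–279.

He, W., & Sun, Y. (2017). Stationary Markov perfect equilibria in discounted stochastic games. *Journal of Economic Theory*, *169*, 35–61.

Henig, M. I. (1983). Vector-valued dynamic programming. *SIAM Journal on Control and Optimization*, *21*(3), 490–499.

Henig, M. I. (1985). The principle of optimality in dynamic programming with returns in partially ordered sets. *Mathematics of Operations Research*, *10*(3), 462–470.

Kingman, J. F. C., & Robertson, A. P. (1968). On a theorem of Lyapunov. *Journal of the London Mathematical Society*, *43*, 347–351.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, *15*, 971–972.

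Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. *arXiv:2306.16937*.

Mifrani, A., & Noll, D. (2025). Linear programming for finite-horizon vector-valued Markov decision processes. *arXiv:2502.13697*.

Mifrani, A., Saint-Pierre, P., & Savy, N. (n.d.). *Solution methods for a class of finite-horizon vector-valued Markov decision processes*. Manuscript, Toulouse Mathematics Institute. Statement numbers refer to this version.

Nowak, A. S., & Raghavan, T. E. S. (1992). Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research*, *17*(3), 519–526.

White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, *89*(2), 639–647.
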